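# Position Bias Speeds Up Truthful Online Preference Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsourcing platform that fine-tunes a large language model (LLM) shows its workers pairs of responses, averages their reported preferences, and multiplies each worker's weight by a score of his report. The known truthful mechanism treats the two responses of a pair alike and has regret $O(\sqrt{T\ln N})$ for $N$ workers and $T$ time slots. We prove that this symmetry is costly. Even if one worker knows the true probabilities, the best regret of symmetric truthful updates, randomized or not, is $\Theta(T^{1/3}\ln^{2/3}N)$. We then construct a strictly proper score that slightly favors the response listed first, and apply it after shuffling each pair. This mechanism is truthful for every outcome of the shuffles. Its expected regret against any fixed worker is at most $4\ln N$, which is optimal up to a constant. Against the best worker in hindsight in adaptive environments, a smaller step size gives regret $O(T^{1/3}\ln^{2/3}N)$. Among bounded multiplicative updates this is optimal up to logarithmic factors, whereas symmetric ones incur $\tilde\Omega(\sqrt T)$.

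## I. Introduction

Online LLM fine-tuning relies on pairwise comparisons. A platform presents two responses to a prompt, such as two descriptions of a road's traffic, and workers report how likely it is that the first is correct. When weights determine reputation or pay, workers will misreport if doing so raises their weights.

Hao and Duan [1] remove this incentive by multiplying each weight by $1-\alpha\ell$, where $\ell$ is the worker's squared loss. Their weighted average has regret $O(\sqrt{T\ln N})$. Their update is also *neutral*: nothing changes if the two responses trade places. Neutrality looks like the only sensible choice, since the order within a pair carries no information. Indeed, position bias is treated as a defect in LLM evaluation [2]. This suggests a first question.

- *Q1. Does a platform lose anything by treating the two responses alike when it reweighs workers?*

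We show that it loses a factor polynomial in $T$. Neutral truthful updates let a slightly underconfident worker keep pace with one who is exactly right. No choice of scoring rule or step-size schedule repairs this, and neither does a bias toward a known position. This leads to a second question.

- *Q2. How small can the regret be if the update favors one position and the platform shuffles the pair?*

The difficulty is that a worker maximizes the expectation of his update factor, while the platform ranks workers by the logarithms of their factors. We need a random factor that is a proper score in every realization and whose expected logarithm is a multiple of the squared loss.

Our contributions are the following.

- *The exact cost of neutrality:* When some worker is calibrated, the optimal regret of neutral truthful updates is $\Theta(T^{1/3}\ln^{2/3}N)$. The same holds for deterministic updates.
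- *A truthful shuffled mechanism:* The Hedge factor is not truthful, but we show that it is exactly the geometric mean of a strictly proper score and its mirror image. Shuffling then gives expected regret at most $4\ln N$ against any fixed worker.
- *Extension to adaptive environments:* When the environment reacts to past weights, shuffling lowers the optimal exponent of $T$ from $1/2$ to $1/3$. We also determine the trade-off between the two kinds of regret.

The table lists the optimal rates for one prompt per slot and $T\ge32\ln N$. Tildes hide factors logarithmic in $N$ and $T$. The last column concerns updates that change the ratio of two weights by a bounded factor per slot.

| Truthful multiplicative updates | Against a calibrated worker | Against the best worker, adaptive environment |
|---|---|---|
| Neutral or deterministic | $\Theta(T^{1/3}\ln^{2/3}N)$ | $\tilde\Theta(\sqrt T)$ |
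| All (attained by shuffling) | $\Theta(\ln N)$ | $\tilde\Theta(T^{1/3})$ |

Section II discusses earlier work and Section III sets up the model. Section IV answers Q1, and Sections V and VI answer Q2. Section VII closes with open problems.

## II. Related Work

*Truthful multiplicative updates.* Our model is that of [1] and of Roughgarden and Schrijvers [3]. The latter show that a multiplicative update is truthful exactly when its factor is a proper scoring rule, and that such updates also resist coalitions. For the squared loss, both papers use the Prod update of Cesa-Bianchi, Mansour and Stoltz [4]. To our knowledge, $O(\sqrt{T\ln N})$ is the best published worst-case bound in this model. The lower bounds of [3] cover asymmetric scores but concern the absolute loss. With honest workers, Kivinen and Warmuth [5] obtain regret $2\ln N$, and our upper bounds adapt their use of curvature.

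*Workers who value normalized weights.* Freeman et al. [6] obtain $O(\sqrt{T\ln N})$ regret for myopic workers and note that their algorithm falls short of Hedge under the squared loss. Sadeghi and Fazel [7] give a loss-dependent refinement. For forward-looking workers, Frongillo et al. [8] and Komiyama et al. [9] obtain bounds of order $\sqrt T$, up to logarithms, under approximate and exact truthfulness respectively. Mortazavi et al. [10] prove a lower bound for one truthful bandit algorithm. These papers use a different utility from ours.

*Scoring rules and nonlinear utility.* Winkler and Murphy [11] observed that a risk-averse forecaster paid by the quadratic score hedges toward $1/2$. Kadane and Winkler [12] showed how a stake in the outcome distorts his report. The first effect underlies our lower bounds, with the logarithm in the role of the utility. Our mechanism uses a randomized form of the second effect to cancel it.

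## III. System Model and Problem Formulation

### A. System Model

There are $N\ge2$ workers and $T\ge2$ slots. Slot $t$ has a fixed number $m_t$ of prompts and the three stages of [1].

*1) Stage I. Worker feedback:* Each prompt $j$ comes with two responses. Its hidden state $p_j^t$ is $1$ if the first is correct and $0$ otherwise. Worker $i$ has a private belief $q_{ij}^t\in[0,1]$ that $p_j^t=1$, and reports $r_{ij}^t\in[0,1]$.

*2) Stage II. Aggregation:* Let $\theta_i^t=w_i^t/\sum_{i'}w_{i'}^t$, where $w_i^1=1$. The platform fine-tunes on the preferences $\hat r_j^t=\sum_i\theta_i^tr_{ij}^t$.

*3) Stage III. Reweighing:* The states are verified, and

$$w_i^{t+1}=w_i^t\,f_t(\mathbf r_i^t,\mathbf p^t).\tag{1}$$

A *mechanism* is a possibly random sequence of positive functions $(f_1,\dots,f_T)$, called rules, drawn before play. As in the mechanisms of [1], [3], a worker's factor depends on nobody else's reports.

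An *environment* chooses the beliefs and states of each slot, possibly at random. It sees the past, including the current weights, but not the current or future rules.

Put $\ell(r,p)=(r-p)^2$. The losses of the platform and of worker $i$ are

$$L=\sum_{t}\frac1{m_t}\sum_j\ell(\hat r_j^t,p_j^t),\qquad L_i=\sum_t\frac1{m_t}\sum_j\ell(q_{ij}^t,p_j^t).$$

### B. Truthfulness and Regret

Worker $i$ maximizes $\mathbb E\sum_{t=1}^Tw_i^t$. He takes his sequence of beliefs as given and regards the states as independent Bernoulli variables with those means.

**Definition 1 (Truthfulness).** A mechanism is truthful if reporting one's beliefs is optimal for all beliefs and for every realization of the rules.

Truthfulness therefore survives disclosure of the platform's coins. Worker $k$ is *calibrated* if $p_j^t=1$ has probability $q_{kj}^t$ given the past and all beliefs of slot $t$, for all $t$ and $j$.

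**Definition 2 (Regrets).** Under truthful reports, let $R(T)=L-\min_iL_i$ be the regret of [1], and define

$$R_{\rm ada}=\sup\mathbb E\,R(T),\qquad R_{\rm cal}=\sup\mathbb E[L-L_k].$$

The first supremum is over all environments. The second is over all environments and workers $k$ calibrated in them. Clearly $R_{\rm cal}\le R_{\rm ada}$.

Our upper bounds hold for all $m_t$. Our lower bounds take $m_t=1$, and set $f_T\equiv1$ because the last rule affects nothing. A deviation in slot $t$ alone then shows that each rule $f=f_t$ of a truthful mechanism is *proper*:

$$G(q):=qf(q,1)+(1-q)f(q,0)\ \ge\ qf(r,1)+(1-q)f(r,0)\quad\text{for all }q,r.$$

We use the standard consequences [13]. The function $f(\cdot,1)$ is nondecreasing, $f(\cdot,0)$ is nonincreasing, and $G$ is convex with $G'=f(\cdot,1)-f(\cdot,0)$ almost everywhere. We also write

$$U(r)=\ln\frac{f(r,1)}{f(r,0)},\qquad \tau(r,u)=\frac{re^u}{1-r+re^u}-r.$$

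Then $U$ is nondecreasing, $\tau(r,u)$ has the sign of $u$ for $0<r<1$, and $|\tau(r,u)|\le|u|/4$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## IV. Benchmark Schemes

### A. Benchmark 1: Neutral or Deterministic Updates

Let $m_t=1$. A mechanism is *neutral* if every realization satisfies $f_t(r,p)=f_t(1-r,1-p)$. We call $U(1/2)$ the *lean* of a rule. It measures how much more an undecided worker earns when the first response wins.

**Definition 3 (Predictable Lean).** A mechanism has a predictable lean if, for each $t$, the lean of $f_t$ is either almost surely nonnegative or almost surely nonpositive.

Every neutral mechanism has a predictable lean, and so does every deterministic one.

**Theorem 1.** *Let $m_t=1$ and $T\ge\ln N$. Every truthful mechanism with a predictable lean has $R_{\rm cal}\ge c\,T^{1/3}\ln^{2/3}N$.*

Appendix A contains the proof. For intuition, a smooth proper rule satisfies

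$$\partial_r\ln f(r,p)=U'(r)\big(p-r-\tau(r,U(r))\big).\tag{2}$$

At the true probability $r$, the expected log-factor thus has slope $-U'(r)\tau(r,U(r))$. For a neutral rule this slope points toward $1/2$. A large step size therefore promotes underconfident workers, while a small one is slow to demote them.

The bound is attained by retuning the update of [1].

**Lemma 1.** *Let $T\ge\ln N$. The rule $1-\frac{\alpha}{m_t}\sum_j\ell(r_j,p_j)$ with $\alpha=\frac12(\ln N/T)^{1/3}$ has $R_{\rm cal}\le8\,T^{1/3}\ln^{2/3}N$.*

### B. Benchmark 2: Hedge

Hedge uses the factor $e^{-\eta\ell(r,p)}$. With $\eta=1/2$ it has regret at most $2\ln N$ on honest reports [5], but it is not truthful [1, Lemma 2]. A standard argument shows that this order cannot be improved.

**Lemma 2.** *For $m_t=1$, every mechanism has $R_{\rm cal}\ge\frac14\min\{T,\lfloor\log_2N\rfloor\}\ge\frac14$.*

Both lemmas are proved in Appendix B. We next reach the order of Hedge without giving up truthfulness.

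## V. Truthful Shuffled Aggregation Mechanism Design and Analysis

By (2), the direction in which a rule distorts the ranking is set by the sign of $U$. We make the lean large enough that this sign depends only on which response is listed first. We then shape $U$ so that the distortions of the two orders cancel.

For $0<\eta\le1/4$ and $z\in[-1,1]$, define the even functions

$$A(z)=\eta e^{\eta z^2/2}\Big(1-2\int_0^ze^{-\eta x^2/2}\sinh(\eta x)\,dx\Big),\qquad v(z)=\operatorname{arcosh}\big(\cosh(\eta z)+A(z)\big).$$

With $z=2r-1$, put $U_\pm(r)=\eta z\pm v(z)$, and define the rule $g_\eta$ by

$$\ln g_\eta(r,p)=\Big(p-\frac12\Big)v(0)-\frac\eta4+\int_{1/2}^rU_+'(x)\big(p-x-\tau(x,U_+(x))\big)\,dx.\tag{3}$$

Its lean is $v(0)\approx\sqrt{2\eta}$. Write $g_\eta^+=g_\eta$, and let $g_\eta^-(r,p)=g_\eta(1-r,1-p)$ be the same rule applied to the swapped pair.

**Definition 4 (Shuffled Aggregation Mechanism).** Fix $0<\alpha\le1/4$ and let $\eta_t=\alpha/m_t$. For each prompt, the platform orders the two responses by an independent fair sign $\xi_j^t$ and applies $g_{\eta_t}$ in that order:

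$$w_i^{t+1}=w_i^t\prod_{j=1}^{m_t}g_{\eta_t}^{\xi_j^t}(r_{ij}^t,p_j^t).$$

The signs may be drawn after the reports arrive, so that the order cannot influence anyone's beliefs. The design rests on the following properties, proved in Appendix C.

**Proposition 1.** *The rules $g_\eta^\pm$ are strictly proper, and*

$$g_\eta^+(r,p)\,g_\eta^-(r,p)=e^{-2\eta\ell(r,p)}.\tag{4}$$

*Moreover, $|\partial_r\ln g_\eta^\pm|\le9\eta/4$, and $\ln g_\eta^\pm=-\eta\ell\pm\rho_\eta$ for a function $\rho_\eta(r,p)$ with $|\partial_r\rho_\eta|\le2\eta^{3/2}$.*

**Proposition 2.** *The mechanism in Definition 4 is truthful.*

*Proof.* Fix the signs. Given the past, a worker's expected factor in slot $t$ is a product of positive terms, one per prompt. Each term is uniquely maximized by his belief. The maximum $G_t$ of the product does not depend on his earlier reports. Hence every strategy has $\mathbb Ew_i^{t+1}\le G_1\cdots G_t$, with equality for all $t$ under truthful reporting. $\square$

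**Theorem 2.** *In every environment and for every worker $k$, the mechanism in Definition 4 satisfies $\mathbb E[L-L_k]\le(\ln N)/\alpha$. In particular, $\alpha=1/4$ gives $R_{\rm cal}\le4\ln N$, and it gives $\mathbb E\,R(T)\le4\ln N$ on every fixed sequence of beliefs and states.*

*Proof.* Fix a slot and drop its index. Let $\hat\ell$ and $\ell_i$ be the slot losses of the platform and of worker $i$. Then

$$\sum_i\theta_i\ell_i=\hat\ell+J,\qquad J=\frac1m\sum_j\sum_i\theta_i(q_{ij}-\hat r_j)^2.$$

Worker $i$ has log-factor $h_i=-\alpha\ell_i+n_i$, where $n_i=\sum_j\xi_j\rho_\eta(q_{ij},p_j)$. By Proposition 1,

$$|h_i-h_{i'}|\le\frac{9\alpha}{4m}\sum_j|q_{ij}-q_{i'j}|<1.$$

The Cauchy–Schwarz inequality gives

$$\operatorname{Var}_\theta(h)=\frac12\sum_{i,i'}\theta_i\theta_{i'}(h_i-h_{i'})^2\le(9\alpha/4)^2J.$$

We have $e^x\le1+x+\frac34x^2$ for $|x|\le1$, and $\frac34(9\alpha/4)^2\le\alpha$. Therefore

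$$\ln\sum_i\theta_ie^{h_i}\le\sum_i\theta_ih_i+\alpha J=-\alpha\hat\ell+\sum_i\theta_in_i.$$

It follows that

$$\ln\frac{\theta_k^{t+1}}{\theta_k^t}\ge\alpha(\hat\ell-\ell_k)-\Big(\sum_i\theta_in_i-n_k\Big).$$

Summing over slots, with $\theta_k^1=1/N$ and $\theta_k^{T+1}\le1$, yields

$$\alpha(L-L_k)\le\ln N+M_k,\qquad M_k=\sum_{t,j}\xi_j^t\sum_i\theta_i^t\big(\rho_{\eta_t}(q_{ij}^t,p_j^t)-\rho_{\eta_t}(q_{kj}^t,p_j^t)\big).\tag{5}$$

The coefficient of each sign is determined before that sign is drawn. Hence $\mathbb EM_k=0$. $\square$

Theorems 1 and 2 show that both ingredients are needed. A shuffled neutral rule and an unshuffled biased rule each have polynomial regret. Together, bias and shuffling give a regret that does not grow with $T$.

## VI. Extension to Adaptive Environments

In LLM fine-tuning, past weights shape the policy and the policy generates the next responses. The best worker in hindsight may then depend on the platform's past coins. This section bounds $R_{\rm ada}$, which allows for such dependence.

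### A. Regret of the Shuffled Mechanism

**Theorem 3.** *The mechanism in Definition 4 satisfies*

$$R_{\rm ada}\le\frac{\ln N}{\alpha}+\sqrt{8\alpha T\ln N}.$$

*In every environment, $R(T)\le(\ln N)/\alpha+\sqrt{8\alpha T\ln(N/\epsilon)}$ with probability at least $1-\epsilon$. For $T\ge32\ln N$, the choice $\alpha=(\ln N/(2T))^{1/3}$ gives $R_{\rm ada}\le4\,T^{1/3}\ln^{2/3}N$.*

*Proof.* The coefficient of $\xi_j^t$ in (5) is at most $2\eta_t^{3/2}$ in absolute value. The squares of these bounds sum to at most $4\alpha^3T$. Thus $\mathbb Ee^{xM_k}\le e^{2x^2\alpha^3T}$ for all real $x$. Jensen's inequality gives $\mathbb E\max_kM_k\le\sqrt{8\alpha^3T\ln N}$. Chernoff's bound and a union bound give $\max_kM_k\le\sqrt{8\alpha^3T\ln(N/\epsilon)}$ with probability at least $1-\epsilon$. Substitute these in (5). $\square$

### B. Lower Bounds

For $\Gamma\ge1$, call a mechanism *$\Gamma$-bounded* if $f_t(r,p)\le e^\Gamma f_t(r',p)$ always holds. The mechanism of [1] and ours are both $1$-bounded.

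**Theorem 4.** *Let $m_t=1$, and consider a truthful $\Gamma$-bounded mechanism.*

*(a) It satisfies*

$$R_{\rm ada}\ge c\sqrt{T/R_{\rm cal}}-C\,\Gamma R_{\rm cal}\ln T,\tag{6}$$

*and consequently $R_{\rm ada}\ge c\,T^{1/3}/(\Gamma\ln T)^{2/3}$.*

*(b) If it has a predictable lean, then $R_{\rm ada}\ge c\sqrt T/(\Gamma\ln T)$.*

The proof occupies Appendices D and E. It shows that the logarithm of a proper rule either favors underconfidence or deviates substantially from a multiple of the squared loss. An adaptive environment turns the first defect into a drift and the second into a random walk, and either one creates regret.

Part (b) shows that the $O(\sqrt{T\ln N})$ bound of [1] is optimal among bounded neutral mechanisms, up to logarithms. Part (a) shows that Theorems 2 and 3 must use different step sizes. For fixed $N$ and $\Gamma$, and for $\alpha$ at least a large constant times $(\ln^2T/T)^{1/3}$, our mechanism has $R_{\rm cal}=O(1/\alpha)$ and $R_{\rm ada}=O(\sqrt{\alpha T})$. By (6), every truthful $\Gamma$-bounded mechanism with the first guarantee has $R_{\rm ada}=\Omega(\sqrt{\alpha T})$.

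*Remark (Persistent weights).* Theorem 4 uses the form (1), in which a weight carries over from slot to slot. Suppose instead that the platform stores the whole history. Once the environment has fixed slot $t$, it redraws all past signs and recomputes the weights with $\alpha=1/4$. Its conditional expected loss in the slot is then a function $F_t$ of the beliefs and states so far. Theorem 2 gives $\sum_tF_t-\min_iL_i\le4\ln N$ on every sequence, so $R_{\rm ada}\le4\ln N$. The rate $T^{1/3}$ is thus the cost of giving workers a standing reputation.

## VII. Conclusion

We have shown that treating the two responses alike slows down truthful preference aggregation. A small position bias, combined with shuffling, reduces the regret against a calibrated worker from $\Theta(T^{1/3}\ln^{2/3}N)$ to $\Theta(\ln N)$. For bounded updates in adaptive environments, it reduces the regret from $\tilde\Theta(\sqrt T)$ to $\tilde\Theta(T^{1/3})$.

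It remains open to close the logarithmic gaps in Theorem 4 and to remove its boundedness assumption. Our lower bounds use one prompt per slot, so the optimal dependence on $m_t$ is also open.

## Appendix A: Proof of Theorem 1

The environment can swap the two responses in any slot it likes. We may therefore assume that every rule has $U(1/2)\ge0$.

Let $n=\lceil(48T/\ln N)^{1/3}\rceil$, $\delta=1/(4n)$ and $r_k=1/2+k\delta$. In each slot, independently, draw $k$ uniformly from $\{0,\dots,n-1\}$. Worker 1 believes $r_{k+1}$, all others believe $r_k$, and $p\sim\mathrm{Bernoulli}(r_{k+1})$. Worker 1 is calibrated.

*Step 1: One slot.* Fix a proper rule $f$ with $U(1/2)\ge0$. We claim that

$$\mathbb E\sqrt{f(r_{k+1},p)/f(r_k,p)}\le1+6/n^3.\tag{7}$$

Fix $k$, and write $r=r_k$ and $q=r_{k+1}$. Put

$$a_k=\sqrt{\frac{f(q,1)}{f(r,1)}}\ge1,\qquad b_k=\frac{f(q,0)}{f(r,0)},\qquad\omega=\frac{q(1-r)}{r(1-q)}\le1+8\delta.$$

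Properness at belief $r$ gives $1-b_k\ge\frac r{1-r}e^{U(r)}(a_k^2-1)$. Since $\sqrt{b_k}\le1-(1-b_k)/2$,

$$x_k:=qa_k+(1-q)\sqrt{b_k}-1\le q(a_k-1)\Big[1-\frac{e^{U(r)}(a_k+1)}{2\omega}\Big].$$

The bracket is at most $1-1/\omega\le8\delta$, and $q\le3/4$. Hence $x_k\le6\delta(a_k-1)$.

If no $x_k$ is positive, (7) holds. Otherwise let $k^*$ be the largest index with $x_{k^*}>0$. Its bracket is positive. Monotonicity and $U(1/2)\ge0$ give $e^{U(r_{k^*})}\ge\prod_{k<k^*}a_k^2$. Therefore

$$1+8\delta>e^{U(r_{k^*})}\frac{a_{k^*}+1}2\ge\prod_{k\le k^*}\frac{a_k+1}2\ge1+\frac12\sum_{k\le k^*}(a_k-1).$$

Thus $\sum_kx_k\le96\delta^2=6/n^2$. Averaging over $k$ proves (7).

*Step 2: All slots.* Condition on the rules. By (7) and independence, $\mathbb E\sqrt{w_1^t/w_2^t}\le e^{6T/n^3}\le N^{1/8}$. Markov's inequality gives

$$\Pr(w_1^t/w_2^t>N)\le N^{-3/8}<4/5.$$

Outside this event, $1-\theta_1^t\ge(N-1)/(2N-1)\ge1/3$. The platform's conditional excess loss over worker 1 is $(1-\theta_1^t)^2\delta^2$. Hence $R_{\rm cal}\ge T\delta^2/45$. Finally, $T\ge\ln N$ implies $n\le5(T/\ln N)^{1/3}$, which gives the claim. $\square$

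## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $k$ be calibrated. In a given slot, put

$$x=\sum_i\theta_i\ell_i-\ell_k,\qquad\Delta=\frac1m\sum_j\sum_i\theta_i(q_{ij}-q_{kj})^2.$$

Then $|x|\le2\sqrt\Delta$, and $x$ has conditional mean $\Delta$. Using $\ln y\ge1-1/y$ and $\alpha\le1/2$,

$$\ln\frac{\theta_k^{t+1}}{\theta_k^t}=\ln\frac{1-\alpha\ell_k}{1-\alpha\sum_i\theta_i\ell_i}\ge\frac{\alpha x}{1-\alpha\ell_k}\ge\alpha x-2\alpha^2|x|.$$

The conditional mean of the right side is at least $\alpha\Delta-4\alpha^2\sqrt\Delta\ge\alpha\Delta/2-8\alpha^3$. The left sides sum to at most $\ln N$. By convexity of the loss,

$$\mathbb E[L-L_k]\le\mathbb E\sum_t\Delta_t\le\frac{2\ln N}\alpha+16\alpha^2T=8\,T^{1/3}\ln^{2/3}N.\qquad\square$$

*Proof of Lemma 2.* Let $n=\min\{T,\lfloor\log_2N\rfloor\}$. Give the workers binary beliefs in the first $n$ slots so that all $2^n$ strings occur, and make everyone correct afterwards. If the first $n$ states are uniformly random, the platform's expected loss is at least $n/4$. Some fixed string of states therefore forces this loss. The worker holding that string is calibrated and has loss zero. $\square$

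## Appendix C: Proof of Proposition 1

*Step 1: Estimates.* The integral in the definition of $A$ lies between $0$ and $(\cosh\eta-1)/\eta\le0.126$. Hence $0.74\eta\le A\le1.14\eta$. This gives $v>|\eta z|$, $\sinh v\ge\sqrt{2A}\ge1.2\sqrt\eta$, and $v\le\sqrt{2(\cosh v-1)}\le1.6\sqrt\eta$.

Differentiation gives $A'=\eta zA-2\eta\sinh(\eta z)$, and so

$$v'\sinh v=\eta\big(zA-\sinh(\eta z)\big).\tag{8}$$

For $z\ne0$ we have $1\le\sinh(\eta z)/(\eta z)\le1.011$. The right side of (8) is thus at most $0.28\eta^2$ in absolute value, and $|v'|\le\eta^{3/2}/4$. Since $U_\pm'(r)=2(\eta\pm v'(z))$,

$$|U_\pm'-2\eta|\le\tfrac12\eta^{3/2}\le\tfrac14\eta,\qquad|U_\pm|\le2.1\sqrt\eta.\tag{9}$$

*Step 2: Properness.* By (3), $g_\eta(r,1)/g_\eta(r,0)=e^{U_+(r)}$. Differentiating (3) then gives

$$\partial_r\big[qg_\eta(r,1)+(1-q)g_\eta(r,0)\big]=\frac{U_+'(r)\,g_\eta(r,1)}{1-r+re^{U_+(r)}}\,(q-r).$$

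The fraction is positive by (9). Hence $g_\eta$ is strictly proper, and so is its mirror image.

*Step 3: The product.* We have $U_-(r)=-U_+(1-r)$ and $\tau(1-r,-u)=-\tau(r,u)$. Therefore

$$\partial_r\ln g_\eta^\pm(r,p)=U_\pm'\big(p-r-\tau(r,U_\pm)\big).\tag{10}$$

Put $c_\pm=\coth(U_\pm/2)$, so that $\tau(r,U_\pm)=2r(1-r)/(z+c_\pm)$. The identity $2\sinh\frac{v+\eta z}2\sinh\frac{v-\eta z}2=A$ gives

$$c_++c_-=-\frac{2\sinh(\eta z)}A,\qquad c_+-c_-=\frac{2\sinh v}A.$$

By (8),

$$(\eta+v')(z+c_-)+(\eta-v')(z+c_+)=\frac2A\Big[\eta\big(zA-\sinh(\eta z)\big)-v'\sinh v\Big]=0.$$

This says that $U_+'\tau(r,U_+)+U_-'\tau(r,U_-)=0$. Adding the two cases of (10) gives $\partial_r\ln(g_\eta^+g_\eta^-)=4\eta(p-r)$. Both sides of (4) equal $e^{-\eta/2}$ at $r=1/2$, so (4) follows.

*Step 4: Derivatives.* Since $|p-r-\tau|\le1$, (9) and (10) give $|\partial_r\ln g_\eta^\pm|\le9\eta/4$. Set $\rho_\eta=\ln g_\eta^++\eta\ell$. Then $\ln g_\eta^-=-\eta\ell-\rho_\eta$ by (4), and

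$$|\partial_r\rho_\eta|\le|U_+'-2\eta|+2\eta|\tau(r,U_+)|\le(0.5+1.05)\,\eta^{3/2}.\qquad\square$$

## Appendix D: The Logarithm of a Proper Rule

For a smooth $\psi$ with compact support in $(0,1)$, define

$$k_\psi(r,1)=(r\psi)',\qquad k_\psi(r,0)=((1-r)\psi)',\qquad B_\psi(h)=\sum_{p}\int_0^1k_\psi(r,p)\,h(r,p)\,dr.$$

Integration by parts shows that $B_\psi$ vanishes on $\ell$ and on functions of $p$ alone.

Fix a smooth $\psi_+\ge0$ that is supported in $[0.55,0.95]$ and equals $1$ on $[0.6,0.9]$. Put $\psi_-(r)=\psi_+(1-r)$ and $\psi_0=\psi_+-\psi_-$.

**Lemma 3.** *There is an absolute constant $s_0>0$ with the following property. Let $f$ be a positive proper rule, let $\phi=\ln f$ and $K>0$, and put*

$$s^2=\sum_p\operatorname{Var}_{r\sim\mathrm{Unif}[0,1]}\big(\ell(r,p)+K\phi(r,p)\big).$$

*(a) We have $KB_{\psi_0}(\phi)\ge c/(1+K)-Cs^2$.*

*(b) If $U(1/2)\ge0$, then $B_{\psi_+}(\phi)\ge0$. If also $s\le s_0$, then $KB_{\psi_+}(\phi)\ge c/(1+K)$.*

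*Proof.* Let $\psi\in\{\psi_0,\psi_+,\psi_-\}$ and $\eta=1/K$. Let $e(\cdot,p)$ be $\ell(\cdot,p)+K\phi(\cdot,p)$ minus its mean. Then

$$|KB_\psi(\phi)|=|B_\psi(e)|\le Cs.\tag{11}$$

Also $U=\bar U+\eta\,(e(\cdot,1)-e(\cdot,0))$, where $\bar U(r)=\kappa+\eta(2r-1)$ for some constant $\kappa$. Thus $\|U-\bar U\|_2\le2\eta s$.

*Step 1: An identity.* Let $\Psi(r,u)=\ln(1-r+re^u)-ru$, so that $\partial_u\Psi=\tau$. Let $H(r)=r\phi(r,1)+(1-r)\phi(r,0)$. Then $B_\psi(\phi)=\int(\psi'H+\psi U)$ and $H=\ln G-\Psi(r,U)$.

The function $\ln G$ is locally Lipschitz on $(0,1)$. By properness, its derivative is almost everywhere

$$\frac{e^U-1}{1-r+re^U}=(\partial_r\Psi)(r,U)+U.$$

Integrating $\psi'\ln G$ by parts gives

$$B_\psi(\phi)=-\int Q(r,U(r))\,dr,\qquad Q(r,u)=\partial_r\big[\psi(r)\Psi(r,u)\big].\tag{12}$$

*Step 2: Replacing $U$ by $\bar U$.* Uniformly in $r\in[0.05,0.95]$ and $u\in\mathbb R$, the formula for $\tau$ gives

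$$c\min(1,|u|)\le|\tau|,\qquad|\tau|+|\partial_r\tau|\le C\min(1,|u|),\qquad\tau=r(1-r)u+O(u^2).$$

In particular, $|\partial_uQ|=|\partial_r(\psi\tau)|\le C\min(1,|u|)$. The derivative of $r\mapsto\psi(r)\Psi(r,\bar U(r))$ is $Q(r,\bar U)+2\eta\psi\tau(r,\bar U)$, and it integrates to zero. Hence (12) yields

$$KB_\psi(\phi)=2\int\psi\,\tau(r,\bar U)\,dr+\mathcal E,\qquad|\mathcal E|\le Cs\min\{1,\ |\kappa|+\eta+\eta s\}.\tag{13}$$

*Step 3: Part (a).* Take $\psi=\psi_+$ if $\kappa\ge0$, and $\psi=\psi_-$ otherwise. On its support, $\bar U$ has constant sign and $|\bar U|\ge|\kappa|+\eta/10$. So (11) and (13) give $\min(1,|\kappa|+\eta)\le Cs$.

If $s\le s_0$ and $s_0$ is small, it follows that $|\kappa|+\eta\le Cs$. Now apply (13) with $\psi_0$:

$$KB_{\psi_0}(\phi)=2\int\psi_0\,r(1-r)\big(\kappa+\eta(2r-1)\big)\,dr+O(s^2)\ge c\eta-Cs^2.$$

The term in $\kappa$ vanishes because $\psi_0$ is odd about $1/2$. If $s>s_0$, then (a) follows from (11) after enlarging $C$.

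*Step 4: Part (b).* Here $U\ge0$ on $[1/2,1]$. For $u\ge0$, let $r(u)=\inf\{r\in[1/2,1]:U(r)>u\}$, with $r(u)=1$ if the set is empty. Write $Q(r,U)=\int_0^U\partial_r(\psi_+\tau)\,du$ in (12). Since $U$ is nondecreasing, Fubini's theorem gives

$$B_{\psi_+}(\phi)=\int_0^\infty\psi_+(r(u))\,\tau(r(u),u)\,du\ \ge\ c\int_{U(0.6)}^{U(0.9)}\min(1,u)\,du\ \ge\ 0.$$

Comparing the averages of $U$ over $[0.8,0.9]$ and $[0.6,0.7]$ gives $U(0.9)-U(0.6)\ge0.4\eta-C\eta s$. This is at least $\eta/5$ when $s\le s_0$ and $s_0$ is small. Therefore $KB_{\psi_+}(\phi)\ge c\min(1,\eta)$. $\square$

## Appendix E: Proof of Theorem 4

For (a), let $\psi=\psi_0$. For (b), swap responses so that all leans are nonnegative, and let $\psi=\psi_+$. Put $W=2^{13}\,\Gamma\ln T$ and $\gamma=1/(8W)$.

With $\phi_t=\ln f_t$, define

$$\lambda_{t,p}=\phi_t(p,p)-\phi_t(1-p,p)\in[0,\Gamma],\qquad\lambda_t=\tfrac12(\lambda_{t,0}+\lambda_{t,1}),$$

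$$P_{t,n}=\prod_{t<t'<n}(1-\gamma\lambda_{t'}),\qquad K_t=\gamma\sum_{n=t+1}^TP_{t,n}\quad(0\le t\le T).$$

By monotonicity, $\lambda_{t,p}$ is the oscillation of $\phi_t(\cdot,p)$. All these quantities depend on the rules alone. In both environments below, workers $2,\dots,N$ share their beliefs.

*Step 1: $\mathbb EK_t\le8R_{\rm cal}$.* Let the states be fair coins, and let worker 1 always believe the realized state $p$. The others also believe $p$, except that in each slot after $t$ they believe $1-p$, independently with probability $\gamma/2$.

Put $x_n=w_2^n/w_1^n\le1$, so that $1-\theta_1^n\ge x_n/2$. Given the rules, Jensen's inequality shows that the platform's expected loss in slot $n>t$ is at least

$$\frac\gamma8\,\mathbb Ex_n^2\ge\frac\gamma8\exp\Big(-\gamma\sum_{t<t'<n}\lambda_{t'}\Big)\ge\frac\gamma8P_{t,n}.$$

Worker 1 is calibrated and has loss zero. Summing over $n$ proves the claim.

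*Step 2: An adaptive environment.* Let $r$ be worker 1's belief and $r'$ the others' belief. Define a base law $\mu$ on $(p,r,r')$ as follows. The state $p$ is fair. Independently, the slot is a *push* or a *probe* with probability $1/2$ each.

- In a push, $(r,r')$ is $(p,1-p)$ or $(1-p,p)$ with equal probability.
- In a probe, $r$ and $r'$ are independent and uniform on $[0,1]$.

Put $d=\ell(r',p)-\ell(r,p)$ and $\zeta_t=\phi_t(r,p)-\phi_t(r',p)$. Both have mean zero under $\mu$. So do

$$\chi_1=d\,\mathbf 1_{\rm push},\qquad\chi_2=\epsilon_0\,k_\psi(r',p)\,\mathbf 1_{\rm probe},$$

where the constant $\epsilon_0>0$ is chosen so that $|\chi_2|\le1/32$.

The environment draws one fair sign $\sigma$ at the start. In slot $t$ it computes $X_t=W+\ln(w_1^t/w_2^t)$, and lets $a_t$ be $-2\gamma X_t$ clipped to $[-1/2,1/2]$. It draws the slot with density

$$1+a_t\chi_1+\sigma\chi_2\in[1/2,3/2]$$

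relative to $\mu$. This feedback steers worker 1's weight toward $e^{-W}$ times that of the others.

In Steps 3 and 4 we condition on the rules and on $\sigma$. Let $d_t$ be the value of $d$ in slot $t$, and put

$$b_t=-\mathbb E_\mu[\chi_2\zeta_t]=\tfrac{\epsilon_0}4B_\psi(\phi_t),\qquad\text{so that }|b_t|\le\lambda_t/64.$$

Since $B_\psi(\ell)=0$, the conditional means of $d_t$ and $\zeta_t$ are $a_t/2$ and $a_t\lambda_t/2-\sigma b_t$. Let $\tilde d_t$ and $\tilde\zeta_t$ be the deviations from these means.

*Step 3: Worker 1 stays ignored.* Define

$$X_n'=WP_{0,n}+\sum_{1\le t<n}P_{t,n}(\tilde\zeta_t-\sigma b_t).$$

As long as no clipping has occurred, $X_n=X_n'$. Telescoping gives $\sum_{1\le t<n}\lambda_tP_{t,n}\le1/\gamma$. Hence the terms in $b_t$ total at most $W/8$ in absolute value.

The term $P_{t,n}\tilde\zeta_t$ lies in a predictable interval of squared length at most $8\Gamma\lambda_tP_{t,n}$. These squared lengths sum to at most $64\Gamma W$. By the Azuma–Hoeffding inequality,

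$$\Pr\Big(\Big|\sum_{t<n}P_{t,n}\tilde\zeta_t\Big|>W/8\Big)\le2e^{-W/(2048\Gamma)}=2T^{-4}.$$

So, on an event $\mathcal G$ of probability at least $1-2T^{-3}$, we have $|X_n'-WP_{0,n}|\le W/4$ for all $n\le T$. Clipping requires $|X_n|>2W$. By induction, on $\mathcal G$ it never occurs and $X=X'$.

On $\mathcal G$, each slot with $P_{0,n}\le1/2$ has $\theta_1^n\le e^{-W/4}\le1/T$. There are at most $2\sum_nP_{0,n}=16WK_0$ other slots. Since the loss is $2$-Lipschitz,

$$L-L_2\ge-2\sum_n\theta_1^n\ge-2-32WK_0.$$

Also on $\mathcal G$,

$$L_2-L_1=\sum_t\tilde d_t-\gamma\sum_nX_n'=-WK_0+\sigma\beta+M,$$

where $\beta=\sum_tK_tb_t$ and $M=\sum_t(\tilde d_t-K_t\tilde\zeta_t)$. As $R(T)=L-L_2+(L_2-L_1)^+$, we obtain

$$R(T)\ge(\sigma\beta+M)^+-33WK_0-2\quad\text{on }\mathcal G.\tag{14}$$

*Step 4: The martingale $M$ fluctuates.* Put $V_t=\mathbb E_\mu(d-K_t\zeta_t)^2$ and $V=\sum_tV_t$. By the bounds on the density, the $t$-th increment of $M$ has conditional variance in $[V_t/2,\,3V_t/2]$.

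For $t<T$, let $s_t$ be the quantity $s$ of Lemma 3 for $(f_t,K_t)$. The probes give $V_t\ge s_t^2/2$. The pushes give $V_t\ge\frac14(1-K_t\lambda_{t,p})^2$ for each $p$. Hence $|d-K_t\zeta_t|\le2+2\sqrt{V_t}$.

Suppose $V\ge1$, so that every increment of $M$ is at most $C\sqrt V$ in absolute value. Rosenthal's inequality for martingale differences $Y_t$ [14, Theorem 2.12] states that

$$\mathbb E\Big(\sum_tY_t\Big)^4\le C\,\mathbb E\Big(\sum_t\mathbb E[Y_t^2\mid\text{past}]\Big)^2+C\sum_t\mathbb EY_t^4.$$

It gives $\mathbb EM^4\le CV^2$. By Hölder's inequality,

$$2\,\mathbb EM^+=\mathbb E|M|\ge\frac{(\mathbb EM^2)^{3/2}}{(\mathbb EM^4)^{1/2}}\ge c\sqrt V.$$

Thus $\mathbb EM^+\ge c\sqrt V-C$ for every value of $V$.

With probability at least $1/2$ we have $\sigma\beta=|\beta|$, and then $\mathbb E(\sigma\beta+M)^+\ge\max\{|\beta|,\mathbb EM^+\}$. The complement of $\mathcal G$ changes the expectation of (14) by $O(1)$, because $|\beta|+|M|\le CT^2$ and $R(T)\ge-T$. Averaging over $\sigma$,

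$$\mathbb E[R(T)\mid\text{rules}]\ge c\big(|\beta|+\sqrt V\big)-33WK_0-C.\tag{15}$$

*Step 5: Part (a).* Let $\bar K$ be the average of $K_1,\dots,K_{T-1}$. Lemma 3(a) and the Cauchy–Schwarz inequality give

$$\beta+CV\ge c\sum_{t=1}^{T-1}\frac1{1+K_t}\ge\frac{c\,(T-1)}{1+\bar K}.$$

Hence $|\beta|+\sqrt V\ge c\sqrt{T/(1+\bar K)}-C$. The right side is convex and decreasing in $\bar K$. Take expectations in (15), and use Jensen's inequality, Step 1 and $R_{\rm cal}\ge1/4$. This proves (6).

Since $R_{\rm cal}\le R_{\rm ada}$, (6) implies $C\,\Gamma R_{\rm ada}\ln T\ge\sqrt{T/R_{\rm ada}}$. This is the second claim.

*Step 6: Part (b).* Now every $b_t\ge0$ by Lemma 3(b). If $s_t>s_0$ for at least half of the slots $t<T$, then $V\ge cT$. Otherwise Lemma 3(b) and the Cauchy–Schwarz inequality give $\beta\ge cT/(1+\bar K)$. In both cases,

$$|\beta|+\sqrt V\ge\frac{cT}{\sqrt T+\bar K}.$$

Arguing as in Step 5,

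$$R_{\rm ada}\ge\frac{cT}{\sqrt T+R_{\rm ada}}-C\,\Gamma R_{\rm ada}\ln T.$$

Either $R_{\rm ada}\ge\sqrt T$, or this inequality gives $R_{\rm ada}\ge c\sqrt T/(\Gamma\ln T)$. $\square$
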